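# Limits of Social Learning with Memory and Clocks in a Restless Multiarmed Bandit Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A population that learns by copying still needs somebody to search. We study this trade-off in the restless multiarmed bandit game of Nakayama, Nakamura, Hisakado and Mori, whose Pareto optimum is taken over constant probabilities of copying. We allow each of the $N$ agents to use his whole private history. Environmental changes are unannounced, copying is more reliable than searching, and the parameters are fixed as $N\to\infty$. The loss is measured from the fitness of an agent who always has somebody to copy. It has order $N^{-1/2}$ at the Pareto point, and we prove that memory alone cannot lower this order. If the agents can also read a clock, the optimal loss has order $N^{-2/3}$. We find its leading constant exactly for perfect copying, and within 0.6% for the probabilities used in the original experiment. We also study a class of selfish agents that includes myopic Bayesian agents. Without a clock, their loss stays bounded away from zero. With a clock, it is $\exp(-\Theta(\sqrt{\log N}))$ for imperfect copying and $\Theta(N^{-1/2})$ for perfect copying.

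## 1. Introduction

Social learning spreads knowledge but does not create it. In a changing environment, a population of imitators therefore depends on its individual learners. This tension underlies Rogers' paradox [1], and the restless multiarmed bandit (rMAB) is a standard setting in which to study it [2,3].

Nakayama, Hisakado and Mori [4] solved an rMAB game with one good arm, in which each agent copies with a constant probability and otherwise searches. They found its Nash equilibrium and its Pareto optimal point. Nakayama, Nakamura, Hisakado and Mori [5] gave learning dynamics that converge to these points, and used the Pareto point as the optimum against which human players were compared. Human players, however, remember what has happened to them and can tell how long ago it happened.

Rules that use such information have been studied in related models. The critical social learner of Enquist et al. [6] searches after copying has failed. Yoshida et al. [7] used time-stamped information to optimize the choices of one player facing agents with fixed rules. Lévy, Pęski and Vieille [8] showed, for a continuum of short-lived agents, that equilibrium responds to a change with a lag that a planner could largely remove. For the game of [4,5], we know of no bound that covers all history-dependent strategies.

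Here we determine how far the optimum of [5] can be improved in a large population. The table gives the order of the loss when changes are unannounced. The success probabilities $q_I$ of searching and $q_O$ of copying are fixed, with $q_I<q_O$.

| Information used | Best profile | Selfish agents |
|---|---|---|
| None [4,5] | $\Theta(N^{-1/2})$ | $\Theta(1)$ |
| Memory | $\Theta(N^{-1/2})$ | $\Theta(1)$ |
| Memory and clock, $q_O<1$ | $\Theta(N^{-2/3})$ | $\exp(-\Theta(\sqrt{\log N}))$ |
| Memory and clock, $q_O=1$ | $\Theta(N^{-2/3})$ | $\Theta(N^{-1/2})$ |

In the first row, "selfish" refers to the Nash point of [4]. In the other rows it refers to myopic Bayesian agents, and more generally to the class defined in section 2. The lower bounds allow unlimited memory and a different strategy for each agent. They therefore apply to every learning dynamics driven by private experience.

Our starting point is that the loss is the sum of a delay cost and a false alarm cost, as in Shiryaev's problem of quickest detection [9]. Here the detectors cannot communicate, and their observations depend on one another's actions.

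Sections 2 and 3 define the model and derive this decomposition. Section 4 treats the optimal strategies and selfish agents without a clock. Section 5 treats selfish agents with a clock, using a lemma proved in the Appendix. Section 6 discusses what remains open.

## 2. Model

The game is that of [5]. There are $N$ agents and one good arm. An agent is *informed* if he knows the good arm, and *ignorant* otherwise. In each turn, one agent is chosen at random. If informed, he obtains payoff 1. If ignorant, he either searches or copies. After the turn, the good arm may change, which makes every agent ignorant.

**Mathematical Formulation.** Fix $0<q_I<q_O\le1$ and $q_C>0$. For $N>q_C$, put
$$\varepsilon=\frac{q_C}{N},\qquad a=\frac{q_C}{1-\varepsilon}.$$
Let $N_1(t)$ be the number of informed agents at the start of turn $t$, with $N_1(0)=0$. The turn is *dark* if $N_1(t)=0$ and *lit* otherwise. Let $d_t$ be the indicator that it is dark.

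The chosen agent $A_t$ is uniform on $\{1,\dots,N\}$, and $\xi_t$ is uniform on $[0,1]$. A search succeeds if $\xi_t\le q_I$. A copy succeeds if the turn is lit and $\xi_t\le q_O$. A change follows the turn with probability $\varepsilon$. All these draws are independent. A successful search in a dark turn is called a *discovery*.

**Strategies.** Changes are not announced: an agent finds out whether he is still informed only when he is chosen. His *record* lists his state, action and outcome in each of his previous turns, together with his state in the present turn. If he has a *clock*, it also contains the numbers $t$ of all these turns.

A strategy selects an action from the record and an independent private random seed. It may depend on $N$ and on the agent. A *profile* assigns a strategy to each agent. The strategies of [4,5] ignore the record and copy with a constant probability $r$.

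We call an agent a *scout* in turn $t$ if he would search on being chosen in that turn and finding himself ignorant. Let $M_t$ be the number of scouts.

**Selfish Agents.** Let $\pi$ be the conditional probability that the present turn is dark, given the seed and record of the ignorant agent who is to act. Fix $\theta\in(0,1/2]$. A profile is *selfish* if, almost surely, agents search only when $\pi\ge\theta$ and copy only when $\pi\le1-\theta$.

The main example is a *myopic* profile, in which each agent maximizes the expected payoff of his next turn. He compares $q_I$ with $q_O(1-\pi)$, so we may take $\theta=\min(q_I,q_O-q_I)/q_O$.

Myopic profiles exist. With a clock, they are constructed by induction on $t$, because beliefs in turn $t$ depend only on earlier decisions. Without a clock, regard a profile as a countable family of search probabilities, one for each agent and record. The probability of reaching a given record in a dark turn, or in a lit turn, is a uniform limit of polynomials in this family. It is therefore continuous in the product topology. Apply the Fan–Glicksberg theorem [10] to the myopic best replies. This theorem gives a fixed point for any closed-graph self-correspondence, with nonempty convex values, of a nonempty compact convex set in a locally convex Hausdorff space.

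**Long-Time Averages.** For a bounded process $X_t$, let $\langle X\rangle$ be the limit of $T^{-1}\sum_{t<T}E[X_t]$ along a sequence $T\to\infty$. We start with any such sequence and refine it until all the averages we use converge. Thus our results hold for both the upper and the lower long-run fitness. For events, $\langle\cdot\rangle$ denotes the average probability.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the asymptotic error bounds depend only on $q_I,q_O,q_C,\theta$. We take $N$ large whenever necessary.

## 3. Fitness and Loss

**Balance Equations.** The fitness per agent is $w=\langle N_1\rangle/N$. Define the *loss* by
$$L=(a+q_O)(w_*-w),\qquad w_*=\frac{q_O}{a+q_O}.\tag{1}$$
Let $D=\langle d\rangle$. Let $S$ be the frequency of searches, and $S_0$ the frequency of searches in dark turns.

The next turn is lit exactly when the present turn is lit or has a discovery, and no change follows. Hence $1-D=(1-\varepsilon)(1-D+q_IS_0)$, and the frequency of discoveries is
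$$q_IS_0=\frac{a(1-D)}{N}\le\frac aN.\tag{2}$$
The same balance for $N_1$ shows that successful actions have frequency $aw$. Therefore
$$aw=q_IS+q_O(1-w-D-S+S_0),$$
or equivalently
$$L=q_OD+(q_O-q_I)S-q_OS_0.\tag{3}$$
The last term is $O(1/N)$.

No action succeeds with probability above $q_O$, so $aw\le q_O(1-w)$ and $w\le w_*$. Let $i_t$ indicate that $A_t$ is informed after his action. Then
$$\langle i\rangle=(1+a)w\le y_*+o(1),\qquad y_*=\frac{(1+q_C)q_O}{q_C+q_O}.\tag{4}$$

For a selfish profile, we also have
$$S\le\frac{S_0}{\theta}\le\frac{a}{\theta q_IN}.\tag{5}$$
Indeed, in the $j$th turn of any agent, the probability of a dark search is at least $\theta$ times that of a search. Sum over the agents and over $j\le T/N$. The number of an agent's turns before $T$ differs from $T/N$ by $O(\sqrt T)$ in mean, which gives (5).

**Constant Strategies.** If all agents copy with probability $r$, then $S=(1-r)(1-w)$, and (2) gives $D=a/\{a+Nq_I(1-r)\}$. The explicit formulas in [5, eqs. (17) and (20)] imply
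$$1-r_{\rm Nash}=O(1/N),\qquad 1-r_{\rm Pareto}\sim\sqrt{\frac{q_O(q_C+q_O)}{q_I(q_O-q_I)N}}.$$
Thus $L_{\rm Nash}=\Theta(1)$ and
$$L_{\rm Pareto}\sim2q_C\sqrt{\frac{q_O(q_O-q_I)}{q_I(q_C+q_O)N}}.\tag{6}$$

**Duration of Darkness.** The *dark continuation from turn $s$* is the following imaginary play. Keep the seeds, the records before turn $s$, and the choices $A_s,A_{s+1},\dots$, but let every chosen agent find himself ignorant and fail. It is independent of $\xi_s,\xi_{s+1},\dots$ and of the changes following turns $s-1,s,\dots$.

Let $Z_s(j)$ be the number of searches in its first $j$ turns, and put
$$G_s(j)=E\big[(1-q_I)^{Z_s(j)}\big].\tag{7}$$
If a change follows turn $s-1$, the real play agrees with the dark continuation until the first discovery. Hence $G_s(j)$ is the conditional probability of no discovery in turns $s,\dots,s+j-1$, whatever the later changes are.

Let $G(j)$ be the long-time average of $G_s(j)$ over $s$. It is nonincreasing in $j$. Decomposing according to the latest change gives
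$$D=\varepsilon\sum_{j\ge0}(1-\varepsilon)^jG(j).\tag{8}$$

## 4. Optimal Strategies of Agents

### 4.1 Agents without a Clock

We first show that memory alone changes little.

**Theorem 1.** *Every profile without a clock satisfies*
$$D\ge\frac{a^2}{a^2+q_I(1+a)NS}\tag{9}$$
*and*
$$L\ge(1-o(1))\sqrt{\frac{q_C+q_O}{q_C+1}}\;L_{\rm Pareto}.$$
*If it is also selfish, then $L\ge c$ for large $N$.*

For $q_O=1$, the Pareto point is thus asymptotically optimal among all profiles without a clock.

*Proof.* Let $d_t^+$ indicate that nobody is informed after the action in turn $t$. Let $b_t$ indicate that $A_t$ is a scout in turn $t+1$.

Without a clock, an agent keeps his scout status until his next turn, which comes after $N$ turns on average. Hence $\langle M\rangle=N\langle b\rangle$. A change precedes that next turn with probability
$$\frac{\varepsilon}{\varepsilon+(1-\varepsilon)/N}=\frac a{1+a},$$
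and a scout then searches. If $d_t^+=1$, he searches whether or not a change occurs. Therefore $(1+a)S\ge a\langle b\rangle+\langle bd^+\rangle$, that is,
$$m:=\frac{(1+a)NS}{a}\ge\langle M\rangle+\frac Na\langle bd^+\rangle.\tag{10}$$

Put $\phi(x)=a/(a+q_Ix)$ and $\lambda=-\phi'(m)$. Let $\psi$ equal $\phi$ on $[m,\infty)$ and the tangent line of $\phi$ at $m$ on $[0,m]$. This function is decreasing and $\lambda$-Lipschitz, and
$$\phi(m)-\lambda(x-m)\le\psi(x)\le\phi(x).$$

We have $M_{t+1}\le M_t+b_t$, and $M_{t+1}$ is independent of the change following turn $t$. Given the seeds and the past, a dark turn has a discovery with probability $q_IM_t/N$. Thus
$$E[d_{t+1}\psi(M_{t+1})]\ge\varepsilon E[\psi(M_{t+1})]+(1-\varepsilon)E\Big[d_t\Big(1-\frac{q_IM_t}{N}\Big)\psi(M_t)-\lambda b_td_t^+\Big].$$
Average over $t$ and multiply by $N/(1-\varepsilon)=N+a$. This gives
$$\langle d\,(a+q_IM)\psi(M)\rangle\ge a\langle\psi(M)\rangle-\lambda N\langle bd^+\rangle.$$
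The left side is at most $aD$. The right side is at least $a\phi(m)$ by (10). This proves (9).

With $z=a+q_Im$, equation (3) now yields
$$L\ge\frac{aq_O}{z}+\frac{a(q_O-q_I)z}{q_I(1+a)N}-O(1/N)\ge2a\sqrt{\frac{q_O(q_O-q_I)}{q_I(1+a)N}}-O(1/N).$$
Comparison with (6) proves the second claim. For a selfish profile, (5) and (9) give $D\ge a\theta/(a\theta+1+a)$, and (3) proves the last claim. ∎

### 4.2 Agents with a Clock

A scout costs nothing while he remains informed. An agent who was informed a moment ago is very likely to be informed still, so he is a cheap scout. A clock lets him know this.

Define the *stopwatch rule* with parameter $K$ as follows:

- An ignorant agent searches if he ended his previous turn informed and that turn was at most $K$ turns ago.
- Otherwise, he searches with probability $\eta=N^{-3/4}$.

Under this rule, $D$ is roughly of order $1/K$ and $S$ of order $K^2/N^2$. The two balance at $K\asymp N^{2/3}$. We shall show that no other use of memory and clocks gives a better order. Put
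$$C_*=\frac{3q_C}{2}\left\{\frac{q_O^2(q_O-q_I)}{q_I^2\,y_*}\right\}^{1/3},\qquad \nu=\frac{1+q_O-y_*}{q_O}.$$

**Theorem 2.** *Every profile with a clock satisfies*
$$L\ge(C_*-o(1))N^{-2/3}.$$
*If all agents use the stopwatch rule with $K=\lfloor\mu N^{2/3}\rfloor$, where $\mu^3=q_O\nu/\{q_I(q_O-q_I)y_*\}$, then*
$$L\le\big((\nu y_*)^{2/3}C_*+o(1)\big)N^{-2/3}.$$

For $q_O=1$, we have $\nu=y_*=1$, and the constants coincide. The experiment in [5] used $(q_I,q_O,q_C)=(0.1,0.8,0.2)$. For these values, the two constants are approximately $1.080$ and $1.086$, whereas $L_{\rm Pareto}\approx0.947N^{-1/2}$.

We prove the lower bound here and the upper bound in section 4.3. Write $x_t=M_t/N$ and $p_g=1-(1-\varepsilon)^g$.

**Cost of Scouts.** At the start of turn $t$, let $g_n$ be the number of turns since agent $n$ was last chosen. Let $\iota_n$ indicate that he ended that turn informed. If he has never been chosen, put $g_n=\infty$ and $\iota_n=0$.

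His seed and record say nothing about the changes since his last turn. Given them, he is ignorant with probability $1-\iota_n+\iota_np_{g_n}$. Hence
$$NS=\Big\langle\sum_{n\text{ a scout}}(1-\iota_n+\iota_np_{g_n})\Big\rangle.\tag{11}$$

Each term is at least $p_{g_n}$, and the finite gaps $g_n$ are distinct. By concavity, $p_g\ge gp_N/N$ for $g\le N$, and $p_N\ge1-e^{-q_C}$. The sum is therefore at least $\sum_{g\le M_t}p_g\ge cM_t^2/N$, so
$$\langle x^2\rangle\le CS.\tag{12}$$

For any integer $K\ge0$, each term of (11) is also at least $p_K-\varepsilon\iota_n(K-g_n)_+$. An agent with gap $g$ has $\iota_n=i_{t-g}$. Summing over the gaps gives
$$S\ge p_K\langle x\rangle-\frac{\varepsilon\langle i\rangle K^2}{2N}.\tag{13}$$

**Delay of Discovery.** Let $J=\lfloor\sqrt N\rfloor$. For $s\le u<s+J$, let $x_{s,u}$ be the fraction of agents who would be scouts in turn $u$ if they were not chosen in $[s,u)$. It is determined by the seeds and the records before turn $s$.

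In the dark continuation from $s$, the fraction of scouts in turn $u$ is at most $z_u=\min(1,x_{s,u}+J/N)$. Since $q_I<1$, we have $-\log(1-q_Iz)\le q_Iz+Cz^2$ on $[0,1]$. For $j\le J$, Jensen's inequality gives
$$G_s(j)\ge E\prod_{u=s}^{s+j-1}(1-q_Iz_u)\ge\exp\Big(-\sum_{u=s}^{s+j-1}E[q_Iz_u+Cz_u^2]\Big).$$

In the real play, the conditional mean of $x_u$, given those seeds and records, is at least $(1-J/N)x_{s,u}$. Hence $E[x_{s,u}]\le E[x_u]+J/N$ and $E[x_{s,u}^2]\le2E[x_u^2]$. Average over $s$, and use Jensen's inequality again together with (12). We obtain
$$G(j)\ge e^{-jh}\quad(j\le J),\qquad h=q_I\langle x\rangle+C(S+N^{-1/2}).\tag{14}$$

**The Lower Bound.** It suffices to consider a sequence of profiles with $L=O(N^{-2/3})$. By (3) and (12), we have $S=O(N^{-2/3})$ and $\langle x\rangle=O(N^{-1/3})$. Pass to any subsequence along which $N^{1/3}\langle x\rangle\to\chi\ge0$.

Then $N^{1/3}h\to q_I\chi$. Since $J/N^{1/3}\to\infty$ and $\varepsilon J\to0$, equations (8) and (14) give
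$$\liminf N^{2/3}D\ge\frac{q_C}{q_I\chi},$$
where the right side is infinite if $\chi=0$. Taking $K=\lceil N\langle x\rangle/y_*\rceil$ in (13) and using (4) gives
$$\liminf N^{2/3}S\ge\frac{q_C\chi^2}{2y_*}.$$
Consequently,
$$\liminf N^{2/3}L\ge\inf_{\chi>0}\left\{\frac{q_Cq_O}{q_I\chi}+\frac{q_C(q_O-q_I)\chi^2}{2y_*}\right\}=C_*.$$

### 4.3 Performance of the Stopwatch Rule

Let all agents use the stopwatch rule with $K=\lfloor\mu N^{2/3}\rfloor$. Counting as in (11), we obtain
$$S\le\eta+\frac{\langle i\rangle}{N}\sum_{g\le K}\varepsilon g\le\Big(\frac{q_Cy_*\mu^2}{2}+o(1)\Big)N^{-2/3}.\tag{15}$$
Every dark turn has a discovery with conditional probability at least $q_I\eta$. Hence $D\le\varepsilon/(q_I\eta)=O(N^{-1/4})$, and $w_*-w\to0$. We now sharpen this bound on $D$.

**Supply of Scouts.** Fix $0<\zeta<q_O/4$. Error bounds in this subsection may depend on $\zeta$. Let $J=\lfloor\sqrt N\rfloor$, and let $I$ consist of the $K-J$ turns before turn $s$. Put
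$$y_s=q_O+(1-q_O)N_1/N,$$
with $N_1$ evaluated at the start of $I$. Then $q_O\le y_s\le1$ and $\langle y\rangle\to y_*$.

Call a turn $u\in I$ *lucky* if $\xi_u\le q_O$. Call it *promising* if it is lucky or if $A_u$ was informed at the start of $I$. Given the past, these two counts are binomial, with means $q_O(K-J)$ and $y_s(K-J)$. Let $F_s$ be the event that at least one of the following occurs:

- One of the two counts is more than $\zeta K$ below its conditional mean.
- More than $\zeta K$ turns of $I$ choose an agent already chosen in $I$.
- More than $\zeta K$ turns of $I$ are dark or contain a search.

The number of repeated choices is dominated by a binomial variable with parameters $K$ and $K/N$. The inequalities of Hoeffding and Markov therefore give
$$\langle F\rangle\le3e^{-cK}+(D+S)/\zeta.\tag{16}$$

A lucky lit turn without a search leaves its agent informed. So does a promising one, provided that no change occurs between the turns of $I$. This proviso fails with probability at most $\varepsilon K=o(1)$.

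If such a turn is the agent's last before $s$, he qualifies under the first clause of the rule throughout $[s,s+J)$, until he is chosen. At most $J$ agents are chosen in that interval, and $2J\le\zeta K$. Outside $F_s$, each of the first $J$ turns of the dark continuation therefore has at least $(q_O-4\zeta)K$ scouts. Under the proviso, it has at least $(y_s-4\zeta)K$.

**The Upper Bound.** The sum $\sum_jG_s(j)$ is the mean number of turns up to and including the first discovery. We bound the discovery probability using these scouts for the first $J$ turns. On $F_s$, and after those $J$ turns, we use the bound $q_I\eta$. By (8),
$$D\le\frac{q_C}{q_IK}\left(\Big\langle\frac1{y-4\zeta}\Big\rangle+o(1)\right)+\frac{\varepsilon}{q_I\eta}\big(\langle F\rangle+e^{-cJK/N}\big).$$
By (15) and (16), the last term is $O(N^{-1/4})(D+N^{-2/3})$, so it can be absorbed.

On $[q_O,1]$ we have $1/y\le(1+q_O-y)/q_O$. Letting $N\to\infty$ and then $\zeta\to0$ gives $\limsup KD\le q_C\nu/q_I$. Together with (3) and (15), this yields
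$$\limsup N^{2/3}L\le\frac{q_Cq_O\nu}{q_I\mu}+\frac{q_C(q_O-q_I)y_*\mu^2}{2}=(\nu y_*)^{2/3}C_*.$$
This completes the proof of Theorem 2. ∎

## 5. Selfish Agents with a Clock

A selfish agent searches only when he has evidence of darkness. With a clock, several failures in quick succession provide such evidence. In a large population, a few agents happen to be chosen many times in a short interval. We shall show that they drive the loss to zero, although more slowly than any power of $N$ when copying is imperfect.

**Theorem 3.** *For large $N$, every selfish profile with a clock satisfies*
$$e^{-C\sqrt{\log N}}\le L\le e^{-c\sqrt{\log N}}\qquad\text{if }q_O<1,$$
$$cN^{-1/2}\le L\le CN^{-1/2}\qquad\text{if }q_O=1.$$

By (3) and (5), $L=q_OD+O(1/N)$, so it suffices to prove these bounds for $D$. Write $\beta=1-q_O$. The following lemma is proved in the Appendix.

**Lemma 4.** *Put $\rho=1/(1+\theta q_I)$. For every selfish profile with a clock and all integers $1\le k\le J\le N/10$,*
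$$D\le C\left\{\beta^k+\frac{kJ}{N}+\frac1N\Big(\frac{kN}{J}\Big)^{k}\right\},\tag{17}$$
$$G(5J)\le\rho\,G(J)+C\left\{\beta^k+\frac{kJ}{N}+\frac1N\Big(\frac{kN}{J}\Big)^{k+3}\right\}.\tag{18}$$

### 5.1 Perfect Copying

Let $q_O=1$ and $J=\lfloor\sqrt N\rfloor$. Inequality (17) with $k=1$ gives $D\le CN^{-1/2}$.

Conversely, (5) and (12) give $\langle x\rangle\le CN^{-1/2}$. Hence $G(J)\ge c$ by (14), and $D\ge cN^{-1/2}$ by (8).

### 5.2 Upper Bound for Imperfect Copying

From now on, $0<\beta<1$. Define the time scales
$$J_k=\big\lfloor(\beta k/e)N^{1-1/k}\big\rfloor.$$
A union bound gives
$$P(\text{some agent is chosen at least }k\text{ times in }J_k\text{ given turns})\le N\Big(\frac{eJ_k}{kN}\Big)^k\le\beta^k.\tag{19}$$

Choose a fixed integer $m$ such that $\rho^m\le\beta/2$ and $\Lambda:=5^m\ge2e/\beta^2$. Put
$$k_*=\big\lfloor\sqrt{\log N/\log\Lambda}\big\rfloor.$$
For $k\le k_*$, we have $N^{1/k^2}\ge\Lambda$. It follows that
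$$J_{k+1}\ge\Lambda J_k\quad(k<k_*),\qquad \frac{k_*J_{k_*}}{N}\le k_*^2\Lambda^{-k_*}\le\beta^{k_*}.\tag{20}$$

Let $5\le k<k_*$ and $J_k\le J\le J_{k+1}$. Apply (18) with $k-4$ in place of $k$. The first two error terms are at most $C\beta^k$. The third is at most
$$\frac1N\Big(\frac{2eN^{1/k}}{\beta}\Big)^{k-1}\le\Big(\frac{2e}{\beta\Lambda}\Big)^k\le\beta^k.$$
Thus $G(5J)\le\rho G(J)+C\beta^k$. Applying this at $J=J_k,5J_k,\dots,5^{m-1}J_k$ gives
$$G(J_{k+1})\le\frac\beta2G(J_k)+C\beta^k.$$
Since $G\le1$, induction yields
$$G(J_k)\le C\beta^k\qquad(1\le k\le k_*),\tag{21}$$
with $C$ independent of $k$. By (8) and (20),
$$D\le\varepsilon J_{k_*}+G(J_{k_*})\le C\beta^{k_*}\le e^{-c\sqrt{\log N}}.$$

### 5.3 Lower Bound for Imperfect Copying

The lower bound also follows from (21). Darkness rarely lasts long enough to cause $k$ failures of one agent, and this limits how often a selfish agent can search after $k$ failures.

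Put $J=\lfloor J_{k_*}/2\rfloor$. The *level* of a search in turn $t$ is the largest $k\ge0$ such that the agent's $k$ latest previous turns all lie in $[t-J,t)$ and were failed attempts. It is determined by his record. Let $S^{(k)}$ be the frequency of searches of level $k$.

**Searches of High Level Are Rare.** We claim that
$$S^{(k)}\le C\varepsilon\beta^k\qquad(0\le k<k_*).\tag{22}$$
Call a search of level $k\ge1$ *interrupted* if a change occurred between the first of those $k$ turns and turn $t$. A search of level 0 is never interrupted.

Fix the agent's seed and a record leading to a search of level $k\ge1$. Let $v_1<\dots<v_k$ be the failed turns. Condition first only on his record up to the start of turn $v_1$ and on the times of his turns in $[v_1,t]$.

Under this conditioning, an interruption has probability at most $\varepsilon J$. The full record has probability at least $\beta^k$, because it occurs whenever $\xi_{v_1},\dots,\xi_{v_k}>q_O$. Given the full record, an interruption therefore has probability at most
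$$\varepsilon J\beta^{-k}\le q_C/k_*\le\theta/2,$$
by (20). Selfishness makes the turn dark with conditional probability at least $\theta$. Hence uninterrupted dark searches of level $k$ have frequency at least $\theta S^{(k)}/2$. This also holds for $k=0$.

At any such search, the agent has been chosen at least $k+1$ times since the latest change. Given a change following turn $s-1$, the probability that some agent is chosen for the $(k+1)$th time with no earlier discovery is at most $\beta^{k+1}+G_s(J_{k+1})$, by (19). From then on, the mean number of searches up to and including the first discovery is at most $1/q_I$. Thus
$$\frac\theta2S^{(k)}\le\frac{\varepsilon}{q_I}\big\{\beta^{k+1}+G(J_{k+1})\big\},$$
and (21) proves (22).

**The Dark Continuation Has Few Searches.** Let $Z_s^{(k)}$ count the searches of level $k$ in the first $J$ turns of the dark continuation from $s$. The agent making such a search has had at most $k$ earlier turns since $s$.

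The same search occurs in the real play, with the same record, if a change follows turn $s-1$ and $\xi_v>q_O$ in each of those earlier turns. Require also that no change follows any of the next $J$ turns. Then no real search is counted for two values of $s$. By independence,
$$S^{(k)}\ge\varepsilon(1-\varepsilon)^J\beta^k\langle Z^{(k)}\rangle.$$
With (22), this gives $\langle Z^{(k)}\rangle\le C$ for every $k<k_*$.

A search of level at least $k_*$ in these $J$ turns requires an agent to be chosen at least $k_*$ times in $[s-J,s+J)$. By (19), this has probability at most $\beta^{k_*}\le1/4$. Markov's inequality now shows that $Z_s(J)\le Ck_*$ with average probability at least $1/2$.

By (7), $G(J)\ge e^{-Ck_*}$. Finally, (8) gives
$$D\ge\varepsilon J(1-\varepsilon)^JG(J)\ge cN^{-1/k_*}e^{-Ck_*}\ge e^{-C\sqrt{\log N}}.$$
This completes the proof of Theorem 3. ∎

## 6. Concluding Remarks

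We have determined the order of the loss in the rMAB game of [4,5] when agents use their private histories and changes are unannounced. Without a clock, constant strategies already attain the optimal order. For the probabilities used in the experiment of [5], unlimited memory can reduce the loss by less than 9% as $N\to\infty$. With a clock, the optimal order falls to $N^{-2/3}$, and measuring the time since one's last turn suffices to attain it. A clock also makes the loss of selfish agents vanish.

Several questions remain. First, for $q_O<1$ we have not determined the exact optimal constants in Theorems 1 and 2, or the constant in the exponent of Theorem 3.

Second, our definition of selfishness constrains each action separately. We make no claim about Nash equilibria of patient agents, who might use their histories to punish one another.

Third, the subjects of [5] achieved mean fitness 0.40 and 0.42 in the first two rounds, above the Pareto value 0.36. Our asymptotic results do not explain an experiment with $N=3$. They do suggest testing whether subjects search more often when an arm fails soon after it last paid.

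## Appendix. Proof of Lemma 4

We examine the belief of an agent whose recent turns form a prescribed pattern. A coupling shows that conditioning on the pattern rarely disturbs the other agents.

**Choice of a Pattern.** Let $n=A_t$ and $I=[t-5J,t)$. Divide $I$ into consecutive blocks $I_1,\dots,I_5$ of length $J$. A *pattern* is a set $R\subset I$ whose position relative to $t$ is fixed. All averages below are over $t$.

Let $U_R$ be the event that the turns of $n$ in $I$ are exactly $R$. Since $5J\le N/2$, we have $P(U_R)\ge N^{-|R|}/2$.

Let $e_R$ be the average conditional probability, given $U_R$, that $n$ searches in a dark turn of $I\cup\{t\}$. Since $A_t$ is independent of the earlier play,
$$\sum_RP(U_R)e_R\le(1+5J/N)S_0\le C/N.$$
Every family $\mathcal R$ of patterns of equal size therefore contains a pattern with
$$e_R\le\frac{CN^{|R|-1}}{|\mathcal R|}.\tag{A1}$$

**Coupling.** From the original play, construct a *modified play* as follows. In each turn $u\in R$, choose $n$ and use a fresh uniform variable $\xi_u'$. In each turn $u\in I\setminus R$ with $A_u=n$, choose another agent uniformly. Keep all other draws, including the seeds and the changes. The modified play has the law of the game conditioned on $U_R$.

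Let $F=F_1\cup F_2\cup F_3$, where:

- $F_1$ is the event that $n$ appears in the original sequence $(A_u)_{u\in I}$, or that some $A_u$ with $u\in R$ appears there more than once.
- $F_2$ is the event that the original play has a discovery in $R$.
- $F_3$ is the event that, in the modified play, $n$ searches in a dark turn of $I\cup\{t\}$.

The event $F_1$ is independent of the changes. By a union bound and (2),
$$P(F_1)\le\frac{5(|R|+1)J}{N},\qquad\langle F_2\rangle\le\frac{|R|a}{N},\qquad\langle F_3\rangle=e_R.\tag{A2}$$

Outside $F$, the two plays have the same dark turns up to and including $t$. We prove this by induction, together with the statement that every agent outside $\{n\}\cup\{A_u:u\in R\}$ has the same state and record in both plays.

A turn of $I\setminus R$ is played by one of these agents, so it has the same action and outcome in both plays. A turn of $R$ has a discovery in neither play. A lit state ends only through a change, and the changes are common to both plays. This completes the induction.

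**Use of Selfishness.** Let $B$ be the event that, in the modified play, $n$ copies and fails in every turn of $R\cap I_5$ and copies in turn $t$. Let $d_t'$ indicate darkness in that play.

Both $U_R$ and $B$ are determined by the identity, seed and record of $n$. Because he copies only when $1-\pi\ge\theta$,
$$\theta P(B,\ d_t'=1)\le P(B,\ d_t'=0).\tag{A3}$$
The same holds for any subevent of $B$ determined by his record.

Our patterns will have exactly $k$ turns in $I_5$. Let $X$ be the event that $\xi_u'>q_O$ in all these turns. It has probability $\beta^k$ and is independent of the original play. Let $H$ be the event that the original play has a discovery in $I_5$.

If turn $t$ is lit and neither $F$ nor $H$ occurs, then all of $I_5$ is lit. Therefore
$$B\cap\{d_t'=0\}\subset X\cup H\cup F.\tag{A4}$$

**Proof of (17).** Apply (A1) to the $k$-element subsets of $I_5$. There are at least $(J/k)^k$ of them, so one has $e_R\le CN^{-1}(kN/J)^k$. Fix this pattern.

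Suppose that $d_{t-J}=1$ and that neither $F$ nor $H$ occurs. Then all turns from $t-J$ to $t$ are dark in both plays, and $n$ does not search in them. Hence $B$ occurs and $d_t'=1$. By (A3) and (A4),
$$\theta\big(D-\langle H\rangle-\langle F\rangle\big)\le\beta^k+\langle H\rangle+\langle F\rangle.$$
Since $\langle H\rangle\le Ja/N$, the bounds (A2) give (17).

**Proof of (18).** Write $\Delta$ for the expression in braces in (18). Apply (A1) to the patterns consisting of one turn $u_0\in I_1$, one turn $u_1\in I_3$, and $k$ turns in $I_5$. Fix one with
$$e_R\le CN^{-1}(kN/J)^{k+2}.$$
Let $B'$ be the subevent of $B$ in which $n$ ends turn $u_0$ informed and begins turn $u_1$ ignorant. It implies the event $Q$ that a change occurs between these turns.

Partition $Q$ into events $Q_s$, for $u_0<s\le u_1$, where $Q_s$ says that the last such change follows turn $s-1$. For these $s$, we have $t-J-s\ge J$ and $t-s\le5J$. Moreover, $P(Q)\ge cJ/N$. By (A2) and the independence of $F_1$ and $Q$,
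$$\langle F\cap Q\rangle\le C\Delta\,P(Q).\tag{A5}$$

First, suppose that $Q_s$ occurs, that $d_{u_0}=0$, that $\xi_{u_0}'\le q_I$, and that the original play has no discovery in $[s,t)$. Outside $F$, agent $n$ then ends turn $u_0$ informed whichever action he takes, and all turns from $s$ to $t$ are dark. Thus $B'$ occurs and $d_t'=1$. Since $Q_s$ is independent of $d_{u_0}$,
$$P(B',\ d_t'=1)\ge q_I\sum_sP(Q_s)\big\{G_s(5J)-E[d_{u_0}]\big\}-P(F\cap Q).\tag{A6}$$

Next, suppose that $Q_s\cap H$ occurs. Either another change occurs between turns $u_1$ and $t$, or the first discovery since $s$ lies in $I_5$. Given $Q_s$, these alternatives have probabilities at most $3\varepsilon J$ and $G_s(J)-G_s(5J)$, respectively. By (A4),
$$P(B',\ d_t'=0)\le\sum_sP(Q_s)\big\{\beta^k+3\varepsilon J+G_s(J)-G_s(5J)\big\}+P(F\cap Q).\tag{A7}$$

Insert (A6) and (A7) into (A3) for $B'$, average over $t$, and divide by $P(Q)$. Using (A5), we obtain
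$$\theta q_IG(5J)\le G(J)-G(5J)+C(D+\Delta).$$
Finally, $D\le C\Delta$ by (17). Rearranging proves (18). ∎
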